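# UNIQUENESS AND DENSITIES OF MINIMUM CONTRAST ESTIMATORS: SHARP SAMPLE SIZES FOR ANALYTIC AND OTHER TAME CONTRASTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen and Wood (1998) left open whether a minimum contrast estimator is almost surely unique, and whether it has a density, when the estimating equation has several roots. We settle both questions for tame contrasts, which include all analytic and all o-minimally definable ones. Consider $n$ IID observations and a parameter of dimension $p$. If differences of the contrast have no atoms, there is almost surely at most one minimiser when $n\ge 2p+1$, the law of the data being otherwise arbitrary. If the parameter space is open and the score charges no hyperplane, the Hessian (assumed to exist) is almost surely nonsingular at every root when $n\ge 2p$, and for absolutely continuous data every selection of a root has a density when $n\ge 2p-1$. For each $p$, analytic likelihoods show that none of the three bounds can be lowered. In a regular $C^\infty$ model, uniqueness and the existence of a density can both fail for every $n$; conditions on marginal densities restore them. For elliptical contrasts in dimension $d\ge2$ which satisfy a standard monotonicity condition, $d+4$ observations from a density suffice.

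*Key words and phrases:* Absolute continuity, almost sure uniqueness, location-scatter model, M-estimator, multiple roots, o-minimal structure.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are IID random vectors and that $h(x,\beta)$ is a given function of an observation and a $p$-dimensional parameter. A minimum contrast estimator $\hat\beta$ minimises $-S$, or equivalently maximises

$$S(\beta)=\sum_{i=1}^n h(X_i,\beta). \tag{1.1}$$

In smooth problems it is one of possibly many roots of

$$\sum_{i=1}^n\psi(X_i,\beta)=0, \tag{1.2}$$

where $\psi=\partial h/\partial\beta$. We study two questions about a sample of fixed size.

(a) Is the maximiser of (1.1), when it exists, unique with probability one?

(b) Does it have a density?

Both were raised by Jensen and Wood (1998) in their justification of the tilting approximation of Field (1982). In their Remark 2.2 they suggested that the answer to (a) should typically be yes in continuous models once $n$ is large, but knew of no general theorem. They regarded (b) as very hard, and therefore worked with the intensity of local optima, following Skovgaard (1990). Their large deviation bounds show that a failure of uniqueness is exponentially rare, but cannot show that it has probability zero.

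We prove that for a wide class of contrasts the required sample size depends on $p$ alone. We call this class tame; it contains every analytic contrast and the usual non-smooth ones. When the relevant one-dimensional distributions have no atoms, $2p+1$ observations give uniqueness and $2p$ give a nonsingular Hessian. For absolutely continuous data, $2p-1$ give a density. All three numbers are best possible in this class. We also show that smoothness cannot replace tameness: there is a $C^\infty$ likelihood which satisfies Jensen and Wood's Assumptions (A1)–(A6), whose likelihood ratios and scores all have densities, and for which the answers to (a) and (b) are negative for every $n$.

Much of the earlier work on (a) shows that there is only one root; see Copas (1975), Mäkeläinen *et al.* (1981) and Kent and Tyler (1991). Pazman (1986) allowed several roots in curved exponential families. The closest result to ours is the criterion of Cox (2020), for absolutely continuous data and differentiable objectives. It requires that, whenever two candidates tie, the difference of their values has a non-zero derivative with respect to the data. Cox verified this separately in several applications.

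We take the comparison of data derivatives from that work. The count $2p+1$ is familiar from the identification theorem of Sontag (2002), and for analytic contrasts with absolutely continuous data these two ideas can be combined to answer (a). Our theorem on ties assumes neither a density for the data nor continuity of the contrast, and it also describes the ties which occur when there are atoms.

Concerning (b), Almudevar *et al.* (2000) represented the intensity of the roots through the density of a standardised estimating function, and obtained the density of the estimator when the root is unique. Hillier and Armstrong (1999) gave a surface integral for the density of a maximum likelihood estimator which is determined by its score equation. Our result for tame contrasts assumes neither a unique root nor a density for the estimating function.

Section 2 states the theorems for tame contrasts, and Section 3 proves them. Section 4 obtains a smaller sample size for elliptical location-scatter models. Section 5 treats $C^\infty$ contrasts, and Section 6 relates the density to the intensity used in the tilting argument.

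## 2. Main results

### 2.1 *Framework and notation*

The observations have an arbitrary law $P$ on a set $\mathcal X\subseteq\boldsymbol R^d$, and $X$ denotes a generic observation. The parameter space $\Omega$ is a subset of a Euclidean space. No relation between $P$ and $h$ is assumed, so the model may be misspecified.

We allow $h$ to take the value $-\infty$. A real number $c$ is an *atom* of $h(X,\beta)-h(X,\beta')$ if, with positive probability, both terms are finite and their difference is $c$.

We call $\beta$ a *critical point* if $S(\beta)$ is finite and one of the following holds: $\beta$ is a local maximum of $S$ relative to $\Omega$; or $\Omega$ is open and $S$ is differentiable at $\beta$ with zero gradient.

An *o-minimal structure* is a collection of subsets of the spaces $\boldsymbol R^k$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its members in $\boldsymbol R$ are finite unions of points and intervals. A function is definable if its graph is; for $h$ we use the graph of the finite part.

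DEFINITION 2.1. A function on $\mathcal X\times\Omega$ is *tame* if, in some o-minimal structure, there are definable sets $\mathcal X_k\uparrow\mathcal X$ and $\Omega_k\uparrow\Omega$, with $\Omega_k$ relatively open in $\Omega$, such that the function is definable on each $\mathcal X_k\times\Omega_k$. We write $p=\max_k\dim\Omega_k$.

One o-minimal structure contains the exponential function and the restrictions of all analytic functions to compact boxes (van den Dries and Miller (1994)). Hence every analytic function on a product of open sets is tame. So is every function built by finitely many uses of arithmetic, powers, exponentials, logarithms, maxima and definitions by inequalities. Penalties can be absorbed into $h$. Rank, sparsity and eigenvalue constraints can be absorbed into $\Omega$, and $p$ is then the dimension of the constrained set.

### 2.2 *Assumptions*

(B1) The function $h$ is tame.

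(B2) For all $\beta\ne\beta'$ in $\Omega$, the variable $h(X,\beta)-h(X,\beta')$ has no atoms.

(B3) The set $\Omega$ is open in $\boldsymbol R^p$, and $\psi:\mathcal X\times\Omega\to\boldsymbol R^p$ is tame.

(B4) For all $\beta\in\Omega$ and all $v\neq0$, the variable $v^T\psi(X,\beta)$ has no atoms.

In (B3) and (B4), $\psi$ need not be a gradient. The gradient of a tame function which is differentiable in $\beta$ is tame.

### 2.3 *Main results*

The first theorem says that, apart from $2p$ observations, a tie can only be produced by atoms.

THEOREM 2.1. *Suppose that* (B1) *holds. With probability one, every pair of critical points with $S(\beta)=S(\beta')$ has the following property: for all but at most $2p$ indices $i$, the number $h(X_i,\beta)-h(X_i,\beta')$ is an atom of $h(X,\beta)-h(X,\beta')$.*

*In particular, if* (B2) *also holds and $n\ge2p+1$, then almost surely distinct critical points have distinct values, and $S$ has at most one global maximiser with a finite value.*

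THEOREM 2.2. *Suppose that* (B3) *and* (B4) *hold.*

(i) *If $n\ge2p-1$, then almost surely all roots of* (1.2) *are isolated. If also $P$ has a Lebesgue density, then any given Lebesgue null set almost surely contains no root. Thus every measurable selection of a root has a density.*

(ii) *If $n\ge2p$ and $\psi$ is differentiable in $\beta$, then almost surely $\sum_i\partial\psi(X_i,\beta)/\partial\beta^T$ is nonsingular at every root.*

*Remark* 2.1. We do not assert that a maximiser or a root exists. Throughout, the density of an estimator has total mass equal to the probability that the estimator exists. Theorem 2.2(i) covers both selection rules of Jensen and Wood (1998), namely the global optimum and the root nearest to a preliminary estimate.

*Remark* 2.2. Both exceptions in Theorem 2.1 occur. For the median of an even sample, the tie comes from atoms. For the Cauchy location likelihood there are no atoms, but $n=2p=2$ observations more than two scale units apart give two maximisers.

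The theorem remains informative when (B2) fails. For Tukey's biweight location contrast with absolutely continuous data, the only possible atom is zero. An observation contributes zero only if both candidates reject it or it lies midway between them. Almost surely, therefore, two distinct tied critical points give positive weight to at most three observations in all.

For analytic likelihoods there is almost nothing to check.

COROLLARY 2.1. *Let $\mathcal X\subseteq\boldsymbol R^d$ be open and connected, and let $\Omega\subseteq\boldsymbol R^p$ be open. Let $h=\log f$, where the probability densities $f(x,\beta)$ are positive and jointly analytic. Suppose that the sample has a joint Lebesgue density; it need not be IID.*

*If $n\ge2p+1$, then almost surely any two stationary points with equal likelihood define the same density. If, for each $\beta$, no non-trivial linear combination of the components of the score is constant in $x$, then the conclusions of Theorem* 2.2 *hold at the sample sizes stated there.*

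The first assertion requires no identifiability. It applies, for example, to finite mixtures of multivariate normal or Student densities.

THEOREM 2.3. *For each $p$ and each statement below, there is a family of densities, positive and analytic on $\mathcal X\times\Omega$, for which that statement holds with positive probability. Here $\mathcal X$ is a finite union of open intervals, $\Omega$ is an open box in $\boldsymbol R^p$, $P$ is any member of the family, and the log-likelihood and score satisfy* (B1)–(B4).

(i) *For $n=2p-2$ and $p\ge2$, the maximum likelihood estimator is unique and lies in a fixed hyperplane.*

(ii) *For $n=2p-1$, the maximum likelihood estimator is unique and its observed information is singular.*

(iii) *For $n=2p$, the likelihood has at least two global maximisers.*

## 3. Proofs of theorems

We use the following standard facts; see van den Dries (1998), Chapters 1, 3, 4, 6 and 7.

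(F1) Sets described by first-order formulae in definable sets are definable. This covers statements about derivatives, local maxima and constancy near a point.

(F2) A definable set is a finite union of cells. A coordinate projection maps a cell of dimension $k$ homeomorphically onto an open subset of $\boldsymbol R^k$. Definable maps do not raise dimension. For a definable subset of $\boldsymbol R^k$, it is equivalent to have dimension less than $k$, to have empty interior, to be nowhere dense, and to be Lebesgue null. We call such a set *thin*.

(F3) A definable map on an open set is $C^1$ outside a relatively closed thin set.

(F4) A point can be chosen definably from each non-empty member of a definable family. The finite members of such a family have bounded cardinality.

### 3.1 *Some intermediate results*

Call a finite measure on an open subset of $\boldsymbol R^k$ *spread* if it vanishes on thin sets. We allow $k=0$, where only the empty set is thin. A spread measure may be singular.

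PROPOSITION 3.1. *The law $P$ is a countable sum of images of spread measures. Each of these lives on a definable open set $U\subseteq\boldsymbol R^k$, $0\le k\le d$, and is mapped into some $\mathcal X_j$ by a definable homeomorphism $\phi$ of $U$ onto a cell. Finite products of spread measures are spread.*

Thus the law of the sample is a countable sum of images of spread measures $Q_1\times\cdots\times Q_n$ on sets $U_1\times\cdots\times U_n$. We write $\boldsymbol x=(x_1,\ldots,x_n)$ for a point of such a product. The next result says that fixing a $q$-dimensional statistic leaves all but $q$ observations free to vary.

PROPOSITION 3.2. *Let $\theta$ be a definable map on a non-empty open subset of $\prod U_i$, with image of dimension at most $q$. There are a smaller non-empty definable open set $O$, an integer $r\le q$, a definable map $t:O\to\boldsymbol R^r$, and a splitting $\boldsymbol x=(y,z)$ of the scalar coordinates with $y\in\boldsymbol R^r$, such that:*

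(i) *$\boldsymbol x\mapsto(t,z)$ is a $C^1$ diffeomorphism of $O$ onto an open box;*

(ii) *on $O$, $\theta$ is a definable $C^1$ function of $t$ alone.*

We call an index $i$ *free* if no coordinate of $x_i$ belongs to $y$. At least $n-r$ indices are free.

PROPOSITION 3.3. *In the setting of Proposition* 3.2, *let $G_i(x,\eta)$ be definable functions and let $\eta(t)$ be a definable $C^1$ map. Suppose that, for every $\boldsymbol x\in O$, the point $\eta(t(\boldsymbol x))$ is critical for $\sum_iG_i(x_i,\cdot)$, with value $W(\boldsymbol x)$. Then on a dense open subset of $O$,*

$$\nabla_{x_i}W(\boldsymbol x)=\nabla_xG_i\{x_i,\eta(t(\boldsymbol x))\}\qquad\text{for every free } i. \tag{3.1}$$

The last proposition supplies the examples. For $m\ge2$ and small $\epsilon>0$, put

$$T=\{t\in\boldsymbol R^m:\ |t_j-j|<\epsilon/2\ \ (j<m),\ \ |t_m-m|<1/4\}.$$

For $j<m$ put $s_j=(t_j-j)/\epsilon$ and

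$$J_{2j-1}=(j-1.1\epsilon,\ j-\epsilon),\qquad J_{2j}=(j+\epsilon,\ j+1.1\epsilon).$$

Define

$$h_0(x,t)=\sum_{j=1}^m\log|x-t_j|-\frac1{m-1}\sum_{j<k}\log|t_j-t_k|,\qquad\Phi(t)=\sum_{i=1}^{2m-2}h_0(x_i,t).$$

PROPOSITION 3.4. *If $\epsilon$ is small enough and $x_i\in J_i$ for all $i$, then the maximisers of $\Phi$ over $T$ form a smooth curve. The curve is parametrised by $t_m\in(m-1/4,m+1/4)$, and $|s_j|<0.1$ along it for all $j<m$.*

The function $\Phi$ comes from Heine–Stieltjes theory, where its curves of critical points are known; see Scherbak and Varchenko (2003). We give a direct proof of what we need.

### 3.2 *Proof of Proposition* 3.1

Consider countable unions of definable sets of dimension at most $k$, each contained in some $\mathcal X_j$. This class is closed under countable unions, so it has a member $Y_k$ of largest probability. We may arrange that $\emptyset=Y_{-1}\subseteq Y_0\subseteq\cdots\subseteq Y_d=\mathcal X$.

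By the maximality of $Y_{k-1}$, the restriction of $P$ to $Y_k\setminus Y_{k-1}$ vanishes on definable sets of dimension less than $k$. It is therefore carried by countably many cells of dimension $k$. Divide it among these cells and project each part as in (F2). The resulting measures are spread.

Next let $E\subseteq U_1\times U_2$ be thin. The points $x_1$ whose section $E_{x_1}$ has interior form a definable set. This set is Lebesgue null by Fubini's theorem, and hence thin. If $Q_1$ and $Q_2$ are spread, a second use of Fubini's theorem gives $(Q_1\times Q_2)(E)=0$. □

### 3.3 *Proofs of Propositions* 3.2 *and* 3.3

PROOF OF PROPOSITION 3.2. By (F3), there is an open set on which $\theta$ is $C^1$ and has constant rank $r$. By (F2), $r\le q$. At one point choose a nonsingular $r\times r$ minor of the Jacobian. Let $t$ be the corresponding components of $\theta$, and $y$ the corresponding coordinates.

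The inverse function theorem gives (i) on a smaller definable set. In the coordinates $(t,z)$, the rank can equal $r$ only if $\partial\theta/\partial z=0$. This gives (ii). □

PROOF OF PROPOSITION 3.3. Fix a free index $i$. The variables $(x_i,t)$ are among the box coordinates, and $K(x,t)=G_i\{x,\eta(t)\}$ is finite on the corresponding projection of the box. By (F3), there is a dense open set of $\boldsymbol x$ such that $W$ is $C^1$ near $\boldsymbol x$ and $K$ is $C^1$ near $(x_i,t(\boldsymbol x))$.

Take such an $\boldsymbol x$. Let $\boldsymbol x(s)$ be obtained by replacing $x_i$ with $x_i+sa$, leaving the other observations unchanged, and write $t(s)=t(\boldsymbol x(s))$. Then

$$\sum_jG_j\{x_j,\eta(t(s))\}=W(\boldsymbol x(s))-K(x_i+sa,t(s))+K(x_i,t(s)).$$

The right side is differentiable at $s=0$, with derivative $a^T(\nabla_{x_i}W-\nabla_xK)$. By criticality, the left side has a local maximum or a zero derivative at $s=0$. Since $a$ is arbitrary, (3.1) follows. □

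### 3.4 *Proof of Proposition* 3.4

Write $x_{2j-1}=j-\epsilon a_j$ and $x_{2j}=j+\epsilon b_j$, with $a_j,b_j\in(1,1.1)$. Then

$$\Phi=\sum_{j<m}\log\{(a_j+s_j)(b_j-s_j)\}+R,$$

where the first and second derivatives of $R$ with respect to $s$ are uniformly $O(\epsilon)$. For small $\epsilon$, therefore, the Hessian in $s$ is negative definite. Also $\partial\Phi/\partial s_j$ is positive for $s_j\le-0.1$ and negative for $s_j\ge0.1$. So for each $t_m$ there is a unique maximiser in $s$. It satisfies $|s_j|<0.1$, and it is smooth in $t_m$ by the implicit function theorem.

It remains to show that the maximum does not depend on $t_m$. The rational function

$$\prod_{i=1}^{2m-2}(\zeta-x_i)\Big/\prod_{j=1}^m(\zeta-t_j)^2$$

is $O(\zeta^{-2})$ at infinity, so its residues sum to zero. Its residue at $t_j$ is

$$c_j\Big\{\sum_i\frac1{t_j-x_i}-\sum_{k\ne j}\frac2{t_j-t_k}\Big\}=c_j\frac{\partial\Phi}{\partial t_j},\qquad c_j=\frac{\prod_i(t_j-x_i)}{\prod_{k\neq j}(t_j-t_k)^2}\neq0.$$

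Hence $\partial\Phi/\partial t_m$ vanishes wherever the other partial derivatives do, and $\Phi$ is constant along the curve. □

### 3.5 *Proofs of Theorems* 2.1–2.3

For Theorems 2.1 and 2.2 it suffices, by countability, to consider one set $\Omega_k$ and one product $Q=Q_1\times\cdots\times Q_n$ from Proposition 3.1. Write $h_i(x,\beta)=h(\phi_i(x),\beta)$, and define $\psi_i$ in the same way.

For $Q$-almost every $\boldsymbol x$, each $x_i$ lies in the support of $Q_i$. At such a point, a function which is constant near $x_i$ takes that constant value with positive probability. This observation holds for all functions at once, so it applies to parameter values which depend on the sample.

PROOF OF THEOREM 2.1. Let $E$ be the set of $\boldsymbol x$ which have tied critical points $\beta,\beta'\in\Omega_k$ such that, for more than $2p$ indices $i$, the difference $h_i(\cdot,\beta)-h_i(\cdot,\beta')$ is not finite and constant near $x_i$. By (F1), $E$ is definable. Since $Q$ is spread, it suffices to show that $E$ has empty interior.

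Suppose that it has interior. By (F4), choose such a pair $\theta=(\beta,\beta')$ definably. Apply Proposition 3.2 with $q=2p$, and then apply Proposition 3.3 to $\beta$ and to $\beta'$. The two value functions coincide. Therefore, on a non-empty open set of samples,

$$\nabla_x\{h_i(x_i,\beta(t))-h_i(x_i,\beta'(t))\}=0\qquad\text{for every free }i.$$

A free $x_i$ can be varied within this open set while $t$ is held fixed. Thus the difference is constant near $x_i$ for every free $i$. At most $2p$ indices are not free, which contradicts the choice of $\theta$. □

PROOF OF THEOREM 2.2. Call a root $\beta$ *spanning* if, for every $i$ and every $v\ne0$, the function $v^T\psi_i(\cdot,\beta)$ is not constant near $x_i$. This is a definable condition. By (B4), almost surely every root is spanning.

For (ii), suppose that an open set of samples has a spanning root with singular Jacobian. Choose definably such a root $\beta$ and a unit left null vector $v$ of the Jacobian. The pair $(\beta,v)$ ranges in a set of dimension $2p-1$. It is a stationary point of $\sum_iv^T\psi_i(x_i,\beta)$ on $\Omega_k\times\boldsymbol R^p$, with value zero.

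Since $n\ge2p$, Proposition 3.2 provides a free index $i$. Proposition 3.3, with $W=0$, shows as before that $v^T\psi_i(\cdot,\beta)$ is constant near $x_i$ for some samples. This is a contradiction. The exceptional set is therefore thin, and (ii) follows.

For (i), we first prove that

$$\text{any given thin set } H\subseteq\Omega_k\text{ almost surely contains no root.} \tag{3.2}$$

Otherwise an open set of samples has a spanning root in $H$. Choose one definably and apply Proposition 3.2. Here $r\le p-1$, so there is a set $I$ of $p$ free indices. Fix $t$, which fixes the root at some value $b$, and fix all coordinates of $z$ other than the $x_i$, $i\in I$. These $x_i$ then vary independently over open boxes, and

$$\sum_{i\in I}\psi_i(x_i,b)=-\sum_{i\notin I}\psi_i(x_i,b). \tag{3.3}$$

The right side is a definable function of $y\in\boldsymbol R^r$, so its range is thin in $\boldsymbol R^p$.

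On the other hand, for $i\in I$ and $v\ne0$, the function $v^T\psi_i(\cdot,b)$ is not constant on any open part of its box. Choose the points $x_i$, $i\in I$, in succession, each in an open set on which $\psi_i(\cdot,b)$ is $C^1$. If the derivatives at the points already chosen do not span $\boldsymbol R^p$, take $v\neq0$ orthogonal to them and choose the next point so that $\nabla_x v^T\psi_i\ne0$. After $p$ steps the left side of (3.3) has a derivative of rank $p$, so its range has interior. This contradiction proves (3.2).

An infinite definable set has a coordinate projection which contains an interval. It therefore meets a hyperplane $\{\beta_j=c\}$ with $c$ rational. By (3.2), there are almost surely only finitely many roots in $\Omega_k$, and so all roots are isolated.

Finally, let $P$ have a density. We may then take each $\phi_i$ to be the identity, and $Q$ is absolutely continuous. By (F4), finitely many definable maps list the roots whenever these are finite in number. Apart from a thin set, the domain of each map splits into definable open sets on which it is $C^1$ with constant rank. If the rank is less than $p$, the image is thin, and (3.2) shows that this part of the domain has probability zero. If the rank is $p$, the map is a submersion, and inverse images of null sets are null. □

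PROOF OF COROLLARY 2.1. Apply the two theorems with any $P$ which has a positive density on $\mathcal X$. The exceptional samples then form a Lebesgue null set. An analytic function on the connected set $\mathcal X$ has an atom under $P$ only if it is constant, and two probability densities with a constant ratio are equal. □

PROOF OF THEOREM 2.3. We first construct contrasts, and consider samples with one observation in each of the stated intervals.

(i) Take $m=p$, $\beta=t\in T$ and $h=h_0-(t_m-m)^2$ on $\bigcup J_i$. By Proposition 3.4, the maximiser is unique and has $t_m=m$.

(ii) Take $m=p$, $\beta=t\in T$ and $h=h_0$ on $\bigcup J_i$. On the further interval $(m-1/4,m+1/4)$ put

$$h(x,t)=-(x-t_m)^4\prod_{j<m}(x-t_j)^2. \tag{3.4}$$

For $p=1$ use this interval alone, with $\Phi=0$. The maximiser is the point of the curve at which $t_m=x_n$. The Hessian of (3.4) vanishes there. The Hessian of $\Phi$ is singular, because its gradient vanishes along the curve.

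(iii) Take $m=p+1$ and $h=h_0$, restricted to the hypersurface

$$s_1=\tau^2/2-1/4,\qquad t_m=m+\tau/4.$$

The parameter is $\beta=(s_2,\ldots,s_p,\tau)\in(-1/2,1/2)^{p-1}\times(-1,1)$, and $\beta\mapsto t$ is an injective immersion. Since $|s_1|<0.1$ on the curve of maximisers, the intermediate value theorem shows that the curve meets the hypersurface for some $\tau<0$ and for some $\tau>0$.

We next check that, on each interval, differences and directional derivatives of the contrast are non-constant in $x$. For $h_0$, a constant difference forces the monic polynomials $\prod(x-t_j)$ and $\prod(x-t_j')$ to coincide. Also $\sum v_j/(t_j-x)$ is constant only if $v=0$. The polynomials (3.4) all have maximum zero on the real line, so a constant difference must be zero, which gives $t=t'$. A directional derivative of (3.4) vanishes at $x=t_m$. If it is constant it is zero, and logarithmic differentiation gives $v=0$.

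It remains to make $h$ a log-density. In each case $h$ is analytic near the closure of its domain. Subtract a constant so that the analytic function $a(\beta)=\int e^{h(x,\beta)}dx$ is less than $1/2$. Add the interval $(-1,0)$, and give it mass $1-a(\beta)$ with density proportional to $\exp(\sum_{j=1}^p\beta_jx^j)$. The non-constancy just checked holds on this interval too, and by analyticity it implies (B2) and (B4). The samples considered above have positive probability. □

## 4. Application to elliptical contrast functions

The principal example of Jensen and Wood (1998) is

$$h(x,\beta)=-\tfrac12\log\det V+\log f\{(x-\mu)^TV^{-1}(x-\mu)\}, \tag{4.1}$$

where $\beta=(\mu,V)$ ranges over all $\mu\in\boldsymbol R^d$ and all positive definite $V$. Here $2p+1=d(d+3)+1$. The geometry of (4.1) allows a bound which is linear in $d$ and does not require tameness. Put $u=-2f'/f$.

THEOREM 4.1. *Let $d\ge2$ and $n\ge d+4$, and suppose that the sample has a joint Lebesgue density. Let $f$ be positive and $C^1$ on $[0,\infty)$, with $qu(q)$ strictly increasing in $q$. Then almost surely $S$ has at most one global maximiser, and this maximiser has a density.*

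*Remark* 4.1. The condition holds for the Student density with any positive number of degrees of freedom. This includes the densities with tails heavier than the Cauchy, which Jensen and Wood set aside and for which the likelihood equations can have several roots (Kent and Tyler (1991)). For Student densities with $d=1$, Corollary 2.1 gives the same bound, $n\ge5$. We do not claim that $d+4$ is sharp.

LEMMA 4.1. *Let $d\ge2$ and $n\ge d+4$. Lebesgue almost every sample has the following property. If $A$ is diagonalisable with positive eigenvalues, and*

$$A(x_i-\mu)=\lambda_i(x_i-\mu'),\qquad i=1,\ldots,n, \tag{4.2}$$

*for some $\mu,\mu'$ and real $\lambda_i$, then $\mu=\mu'$ and $A$ is a multiple of the identity.*

PROOF. We may assume that no affine subspace of dimension $e<d$ contains more than $e+1$ observations. Put $y_i=x_i-\mu'$ and $a=A(\mu-\mu')$. Let $\alpha_k$ be the distinct eigenvalues of $A$, and let $y_{ik}$ and $a_k$ be the components of $y_i$ and $a$ in the corresponding eigenspaces. Then (4.2) reads

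$$(\alpha_k-\lambda_i)y_{ik}=a_k.$$

Suppose that $a_k=0$ for some $k$, and let $e$ be the dimension of that eigenspace. For each $i$, either $y_{ik}=0$, or $\lambda_i=\alpha_k$ and all other components of $y_i$ are determined. The sample thus lies in two affine subspaces, of dimensions $d-e$ and $e$. If $e<d$, these contain at most $d+2$ observations. Hence $e=d$, so $A$ is scalar and $a=0$, as required.

If no $a_k$ vanishes, then $x_i=\mu'+\sum_ka_k/(\alpha_k-\lambda_i)$. (This curve extends the ridgeline of Ray and Lindsay (2005).) In homogeneous coordinates, the observations are the values of $d+1$ binary forms of degree $d$ at $n$ distinct points of the projective line. A projective transformation fixes three of these points, and the forms matter only up to a common scalar. Such samples therefore lie in a semialgebraic set of dimension at most

$$(d+1)^2-1+(n-3)=(d+3)(d-1)+n<nd.$$

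This set is null. □

PROOF OF THEOREM 4.1. Let $L_k$ be compact sets increasing to the parameter space. Each function $W_k(\boldsymbol x)=\max_{\beta\in L_k}S(\boldsymbol x,\beta)$ is locally Lipschitz. By Rademacher's theorem, almost every sample is a point of differentiability of all of them.

At such a sample, let $\beta$ and $\beta'$ be global maximisers, both in $L_k$. The functions $S(\cdot,\beta)$ and $S(\cdot,\beta')$ touch $W_k$ from below, so their gradients agree. With $q_i$ and $q_i'$ denoting the quadratic forms in (4.1),

$$u(q_i)V^{-1}(x_i-\mu)=u(q_i')V'^{-1}(x_i-\mu').$$

The monotonicity condition gives $u(q)>0$ for $q>0$. Thus (4.2) holds with $A=V'V^{-1}$ and $\lambda_i=u(q_i')/u(q_i)$, where we take $\lambda_i=0$ if $x_i=\mu$. By Lemma 4.1, almost surely $\mu'=\mu$ and $V'=cV$. For an observation $x_i\ne\mu$ it follows that $(q_i/c)u(q_i/c)=q_iu(q_i)$, and so $c=1$.

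On the set of samples with a unique maximiser, $\hat\beta(G\boldsymbol x)=G\hat\beta(\boldsymbol x)$ for every invertible affine map $G$. Let $N$ be a null set of parameters. For fixed $\beta$ the map $G\mapsto G\beta$ is a submersion, so $G\beta\notin N$ for almost every $G$. By Fubini's theorem, $\{\boldsymbol x:\hat\beta(G\boldsymbol x)\in N\}$ is null for some $G$. Its image under $G$ is $\{\boldsymbol x:\hat\beta(\boldsymbol x)\in N\}$, which is therefore null too. □

## 5. Smooth contrast functions

In this section $\mathcal X\subseteq\boldsymbol R^d$ and $\Omega\subseteq\boldsymbol R^p$ are open, $h$ is $C^\infty$ but need not be tame, and $P$ has a density $g$. Write $D_1$ and $D_2$ for the gradient and Hessian of $S$ in $\beta$.

Jensen and Wood's proof of Skovgaard's theorem uses a bound on the marginal density of $D_1$. A locally uniform bound of this kind, with one further marginal condition, answers both of our questions.

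THEOREM 5.1. *Let $n\ge2p+1$, and suppose that*

(i) *$h(X,\beta)-h(X,\beta')$ has a density whenever $\beta\neq\beta'$;*

(ii) *$D_1(b)$ has a density which is bounded uniformly for $b$ in compact subsets of $\Omega$.*

*Then almost surely all stationary points of $S$ have nonsingular Hessians and distinct values, and every measurable selection of a stationary point has a density.*

The first lemma is a standard argument of Bulinskaya type; compare Azaïs and Wschebor (2009), Chapter 6. The subsequent use of two disjoint sets of $p$ observations and one further observation resembles the identification condition of Anderson and Rubin (1956) in factor analysis.

LEMMA 5.1. *Under* (ii), *almost surely $D_2$ is nonsingular at every stationary point. Any given null set almost surely contains no stationary point.*

PROOF. Let $K\subset\Omega$ be a closed ball, and put

$$Z_\epsilon=\epsilon^{-p}\,\mathrm{vol}\{b\in K:|D_1(b)|<\epsilon\}.$$

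By (ii), $EZ_\epsilon$ is bounded, so Fatou's lemma gives $\liminf_{j\to\infty} Z_{1/j}<\infty$ almost surely. At a root $b$ interior to $K$ we have $D_1(b+\epsilon z)/\epsilon\to D_2(b)z$. Hence $\liminf Z_\epsilon\ge\mathrm{vol}\{z:|D_2(b)z|<1\}$, which is infinite if $D_2(b)$ is singular. This proves the first assertion.

Cover a null subset of $K$ by balls with centres $b_j\in K$ and radii $r_j$, where $\sum r_j^p<\delta$. On the event $\sup_K\|D_2\|\le L$, a root in the null set forces $|D_1(b_j)|\le Lr_j$ for some $j$. The probability of this is at most $CL^p\delta$. Let $\delta\to0$ and then $L\to\infty$. □

By the implicit function theorem, the nonsingular stationary points lie on countably many smooth branches $\beta(\boldsymbol x)$, each defined on an open set of samples. For a set $I$ of indices, let $M_I(\boldsymbol x,b)$ be the matrix with $p$ rows formed from the blocks $\partial\psi(x_i,b)/\partial x^T$, $i\in I$. Along a branch,

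$$\partial\beta/\partial x_I^T=-D_2^{-1}M_I. \tag{5.1}$$

Consequently,

$$\boldsymbol x\mapsto(\beta(\boldsymbol x),x_{I^c})\ \text{ is a submersion wherever } M_I\text{ has rank }p. \tag{5.2}$$

On that set, the pair in (5.2) almost surely avoids any given Lebesgue null set.

LEMMA 5.2. *If* (ii) *holds and $n\ge2p+1$, then almost surely $M_I$ has rank $p$ at every stationary point, for every set $I$ of $p$ indices.*

PROOF. By Sard's theorem, the critical values of each branch form a null set. Lemma 5.1 and (5.1) show that almost surely, at each stationary point, $M_I$ has rank $p$ for at least one $I$ of size $p$.

Fix $b$ and $v\neq0$, and let $C=\{x:\nabla_xv^T\psi(x,b)=0\}$. Every point of $C^n$ is critical for $\boldsymbol x\mapsto v^TD_1(b)$. This variable has a density, so Sard's theorem gives $P(C)=0$. Adding observations one at a time, we conclude that for fixed $b$ and $|J|=p$, the matrix $M_J(\boldsymbol x,b)$ has rank $p$ for almost every $x_J\in\{g>0\}^p$.

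By Fubini's theorem and (5.2), it follows almost surely that full rank of $M_I$ at a stationary point implies full rank of $M_J$ for every $p$-set $J$ disjoint from $I$. Since $n\ge2p+1$, two $p$-sets which differ in one element are both disjoint from a third. Full rank therefore passes to all $p$-sets. □

PROOF OF THEOREM 5.1. By Lemma 5.1, only the distinctness of the values remains to be proved. Consider two branches $\beta$ and $\beta'$. Their value functions are smooth, so they have equal gradients almost everywhere on the set where they are equal. By stationarity this means that

$$\nabla_xh(x_i,b)=\nabla_xh(x_i,b') \tag{5.3}$$

for all $i$, where $b=\beta(\boldsymbol x)$ and $b'=\beta'(\boldsymbol x)$.

Let $I=\{1,\ldots,p\}$ and $J=\{p+1,\ldots,2p\}$. Let $Z$ be the set of $(b,x_{I^c})\in\Omega\times\{g>0\}^{n-p}$ for which some $b'\ne b$ satisfies (5.3) for all $i\in J\cup\{n\}$, with $M_J(\boldsymbol x,b')$ of rank $p$. The set $Z$ is Borel, since the existence of such a $b'$ defines a $\sigma$-compact set.

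Fix $b$ and $x_J$. By the rank condition, the admissible solutions $b'$ of the equations indexed by $J$ are isolated, and hence countable. For each of them, (i) and Sard's theorem show that (5.3) holds only for a null set of $x_n\in\{g>0\}$. Thus $Z$ is null.

By Lemma 5.2, a tie between distinct stationary points almost surely implies that $M_I$ has rank $p$ and that $(\beta(\boldsymbol x),x_{I^c})\in Z$. By (5.2), this has probability zero. □

The bound in (ii) cannot be dropped, even in a regular and correctly specified model.

THEOREM 5.2. *There is a family of positive densities on $(0,1)\cup(2,3)$, indexed by $\beta\in(-2,2)$, whose logarithm is bounded and has bounded derivatives of every order, and which has the following properties under each of its members.*

(i) *Every score, and every log-likelihood ratio between distinct parameters, has a density.*

(ii) *For every $n\ge1$, with positive probability the likelihood has at least two global maximisers and all its global maximisers lie in a fixed null set.*

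PROOF. For each $n$, choose a Cantor set $K_n\subset(0,1/n)$ of positive measure and a null Cantor set $B_n\subset(2^{-n},2^{1-n})$. The $n$-fold product $K_n^n$ is again a Cantor space, so there is a homeomorphism $(\phi_{n1},\ldots,\phi_{nn}):B_n\to K_n^n$. Put

$$\Gamma=\{(0,0)\}\cup\{(\phi_{ni}(b),\pm b):\ n\ge1,\ i\le n,\ b\in B_n\}.$$

This subset of the $(x,\beta)$-plane is compact. It has finitely many points for each $\beta$, and its projection $N$ on the $\beta$-axis is null.

Let $\chi_0\ge0$ be a $C^\infty$ function on $\boldsymbol R^2$ with zero set $\Gamma$, and put $\chi=\chi_0e^\zeta$. We choose $\zeta\in C^\infty(\boldsymbol R^2)$ so that neither of the following systems has a solution at points outside $\Gamma$:

$$\partial_x^j\partial_\beta\chi(x,\beta)=0,\qquad j=1,2,3;$$

$$x=x',\quad\partial_x^j\chi(x,\beta)=\partial_x^j\chi(x',\beta'),\qquad j=1,\ldots,4,\quad\beta\ne\beta'.$$

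To see that this is possible, note that outside $\Gamma$ the jets of $\zeta$ correspond diffeomorphically to the jets of $\chi$ with positive value. The first system defines a submanifold of codimension 3 in the jets at one point of the plane. The second defines one of codimension 5 in the jets at two distinct points. By the multijet transversality theorem (Golubitsky and Guillemin (1973), Chapter II, Theorem 4.13), the functions whose $s$-fold jets avoid a given submanifold of codimension greater than $2s$ form a residual set. Hence a suitable $\zeta$ exists.

Define $f(x,\beta)=\frac12e^{-\chi(x,\beta)}$ on $(0,1)$, and place the remaining mass on $(2,3)$ with density proportional to $e^{\beta x}$. The smoothness assertion is clear. Apart from finitely many points, the $x$-derivative of each score and of each log-likelihood ratio has only zeros of finite order. It is therefore non-zero almost everywhere, which gives (i).

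The sample belongs to $K_n^n$ with positive probability. In that case $S(\beta)\le-n\log2$, with equality exactly when $(X_i,\beta)\in\Gamma$ for all $i$. Equality holds at $\pm b$, where $b\in B_n$ corresponds to the sample, and it can hold only on $N$. This gives (ii). □

*Remark* 5.1. The family extends smoothly and identifiably to $\beta\in[-2,2]$ and has positive Fisher information. It therefore satisfies Assumptions (A1)–(A6) of Jensen and Wood (1998). The exponentially small probability of non-uniqueness allowed by their Theorem 2.1 can thus be positive for every $n$ in a continuous model.

## 6. The density and the intensity

Let $h$ be $C^2$ on a product of open sets, let $P$ have density $g$, and let $n\ge2p+1$. Assume either (B1)–(B4) with $\psi=\partial h/\partial\beta$, or the hypotheses of Theorem 5.1. Write $M=M_{\{1,\ldots,n\}}$. The proofs above show that almost surely, at every stationary point, $D_2$ is nonsingular and $M$ has rank $p$.

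Let $\Sigma_b$ be the manifold of samples at which $D_1(b)=0$ and $M$ has rank $p$, and let $\sigma$ be its surface measure. For a Borel set $R$ of pairs $(\boldsymbol x,b)$, put

$$\lambda_R(b)=\int_{\Sigma_b}1_R(\boldsymbol x,b)\,\frac{|\det D_2|}{\{\det(MM^T)\}^{1/2}}\prod_{i=1}^ng(x_i)\,d\sigma(\boldsymbol x). \tag{6.1}$$

Apply the coarea formula to each branch, using (5.1). It shows that $\int_B\lambda_R(b)\,db$ is the expected number of stationary points $b\in B$ for which the pair formed by the sample and $b$ lies in $R$.

If $R$ requires $D_2$ to be negative definite, (6.1) is a version of the intensity of local maxima, which is the quantity approximated by tilting. If $R$ requires $b$ to be a global maximiser, then by uniqueness at most one point is counted, and (6.1) is the density of $\hat\beta$. This extends the formula of Hillier and Armstrong (1999) to equations with several roots.

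Section 6 of Jensen and Wood (1998) introduces heuristically a decomposition of the density into the intensity minus a contribution from the other local maxima. Under the conditions of this section, that decomposition holds for almost every $b$ at which the intensity is finite.
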